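# A Critic Is Worth One Dimension: Group Policy Gradient at High Control Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Policy Gradient (GPG) replaces the critic by averages of returns over bins of states. We ask how many parallel simulations this replacement costs when a deterministic $d$-dimensional system, started at random, is controlled $T$ times per episode. For $d\ge4$ and $\beta$-Hölder value functions, the best linear group baseline estimates the policy gradient consistently if and only if the group size satisfies $N\gg T^{d/(d+2\beta)}$. For Lipschitz values ($\beta=1$), GPG with spatial-time bins attains this threshold, and no estimator of any kind improves on it. For every $\beta>1$, the threshold over all estimators is $T^{(d-1)/(d-1+2\beta)}$, attained by using a critic for a few trajectories in each bin. For $1\le\beta\le2$ and $d\ge5$, we also determine the minimax mean squared error, up to constants, for all $N$ and $T$.

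## 1 Introduction

Policy gradient methods are often trained on physical simulators, whose dynamics are deterministic and whose initial states are random. Raising the control frequency makes each action matter less. The variance of the likelihood-ratio gradient then grows linearly in the number of steps $T$, although the physical task is unchanged [9]. Averaging independent estimates takes $N\gg T$ trajectories to cancel this growth.

Chen et al. [3] introduced GPG, which compares each return with the other returns in the same bin. They prove consistency as $N\to\infty$ with the horizon and the bins fixed, and observe that finer bins help as the group grows. This leaves open how large the group must be, and how much smaller it could be with a critic.

We answer both questions:

- We show that the best binning, and more generally the best linear group baseline, needs exactly $N\gg T^{d/(d+2\beta)}$ trajectories.
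- For Lipschitz value functions, we prove that the spatial-time bins of [3] attain the optimal threshold among all estimators, including those that learn a critic or a model.
- For smoother value functions, we prove that a critic replaces $d$ by $d-1$ in the threshold and that no estimator gains more. For $1\le\beta\le2$ and $d\ge5$ we obtain the whole minimax error curve.

## 2 Background

### 2.1 Notations and Conventions

An episode lasts one unit of time and has $T$ steps. The initial state $s_1$ has an arbitrary law on $[0,1]^d$, actions are drawn as $a_t\sim\pi_\theta(\cdot|s_t)$, and

$$s_{t+1}=s_t+\frac{F(s_t,a_t)}T,\qquad r_t=\frac{r(s_t,a_t)}T,\qquad R_t=\sum_{t'=t}^Tr_{t'}+\Phi(s_{T+1}).$$

Here $\Phi$ is the terminal reward. Let $V_t$ be the value function at step $t$, with $V_{T+1}=\Phi$. The score $\psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$ has conditional mean zero, and the policy gradient is $\nabla\eta=\sum_t\mathbb E[\psi_tR_t]$.

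Fix $\beta\ge1$. The Hölder norm $\|V\|_\beta$ on $\mathbb R^d$ is the least number that bounds all partial derivatives of order less than $\beta$, together with the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of order $\lceil\beta\rceil-1$. Thus $\beta=1$ means bounded and Lipschitz. For a fixed $L\ge1$, a system is *admissible* if

$$|F|,\ |r|,\ |\psi_t|\le L\qquad\text{and}\qquad\|V_t\|_\beta\le L\quad(1\le t\le T+1).$$

Bounded scores are also assumed in [3]. With finitely many actions, the value bound holds with a constant independent of $T$ whenever $F,r,\Phi,\pi_\theta$ have $\lceil\beta\rceil$ bounded derivatives in $s$. This follows by differentiating the Bellman equation and using $\sum_a\nabla_s\pi_\theta(a|s)=0$.

An estimator $\hat G$ sees the states, actions, scores and rewards of $N$ independent trajectories. Its *risk* is the supremum of $\mathbb E|\hat G-\nabla\eta|^2$ over admissible systems. Let $\mathfrak R_{\rm all}$ be the infimum of the risk over all estimators, and put

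$$q_k=T\,N^{-1-2\beta/k}.$$

Constants $c,C>0$, including those in $\asymp$, depend only on $d,\beta,L$. We write $N\gg M$ for $N/M\to\infty$.

### 2.2 Baselines and Critics

We call

$$\hat G=\frac1N\sum_{i=1}^N\sum_{t=1}^T\psi_t^i\hat A_t^i\tag{1}$$

a *group rule* if each $\hat A_t^i$ is a linear combination of the returns $R_{t'}^j$ with bounded weights. The weights may depend on all states and actions of the other trajectories, and on those of trajectory $i$ up to $s_t^i$. They may not depend on rewards. Let $\mathfrak R_{\rm grp}$ be the infimum of the risk over group rules.

Nearest-neighbour, kernel and linear-regression baselines are group rules. As in [11], we reserve the word *critic* for a value estimate that is evaluated at the next state $s_{t+1}^i$.

### 2.3 Group Policy Gradient

Given a binning function $f$, GPG subtracts from $R_t^i$ the mean first-visit return of the trajectories that enter the bin $f(s_t^i,t)$. With one update per group, its gradient has the form (1) [3, Prop 2]. It is a group rule for every $f$, including functions of the history. We refer to $f(s,t)=t$ as *time bins* and to $f(s,t)=(\mathrm{Round}(s/\epsilon),t)$ as *spatial-time bins*.

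### 2.4 Other Work on Variance and Time Discretization

Munos [9] identified the variance explosion and avoided it with an estimator that uses the gradient of the reward. Here only reward values are observed. Park et al. [10] prove variance explosion in stochastic environments. These results concern particular estimators.

Greensmith et al. [6] analyse baselines and critics as control variates. Kallus and Uehara [7] give asymptotic efficiency bounds for a fixed problem. Zhou et al. [15] show that the gradient of Group Relative Policy Optimization (GRPO) is a U-statistic and compare it with an oracle baseline. Grouping by state also appears in GiGPO [5], and the need for a critic on long tasks is examined in [4, 13]. To our knowledge, no earlier work gives minimax bounds jointly in group size and control frequency.

## 3 Anchored Group Policy Gradient

We first describe a version of GPG that exploits smoothness. We then give upper bounds for it and lower bounds for all of its competitors.

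### 3.1 The Anchored Method

Let $P(s)\in\mathbb R^m$ list the monomials of degree less than $\beta$.

**Algorithm 1: Anchored advantage estimation at step $t$.**

1. Sort the states $s_t^1,\dots,s_t^N$ into cubes of side $\epsilon$.
2. In each cube, choose among the vectors $P(s_t^i)$ a basis of their span with maximal volume. Call the corresponding trajectories *anchors*. There are at most $m$ per cube.
3. For every other trajectory $i$ in the cube, write $P(s_t^i)=\sum_jw^{ij}P(s_t^j)$, summing over the anchors. Set $\hat A_t^i=R_t^i-\sum_jw^{ij}R_t^j$.

Cramer's rule gives $|w^{ij}|\le1$. We consider three treatments of the set $I_t$ of anchors.

- **Drop.** Give the anchors advantage zero, as GPG does for a trajectory that is alone in its spatial-time bin.
- **Merge.** Start from the $2^{Jd}$ dyadic subcubes of $[-L,1+L]^d$, where $2^{Jd}\le N<2^{(J+1)d}$. Pass the anchors to the parent cubes and repeat steps 2 and 3 on them. The anchors left at the root receive $\hat A_t^i=R_t^i$.
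- **Bootstrap.** Let $\hat V_{t+1}$ be a measurably chosen minimizer of $\sum_{i\in I_t}(V(s_{t+1}^i)-R_{t+1}^i)^2$ over $\|V\|_\beta\le L$. Give the anchors $\hat A_t^i=r_t^i+\hat V_{t+1}(s_{t+1}^i)-\hat V_{t+1}(s_t^i)$.

Drop and Merge are group rules, while Bootstrap uses a critic.

**Relation to Monte Carlo methods:** The anchors form a barycentric spanner [1]. The factor $N^{-1-2\beta/d}$ is Bakhvalov's rate for randomized integration [2]. Leluc et al. [8] attain it with nearest-neighbour control variates for smoothness up to one, and theirs is the closest precedent for Merge. Integration lower bounds do not supply the factor $T$, because freely placed points would allow finite differences.

### 3.2 Theoretical Guarantees

Full proofs of the two propositions are in the appendices.

**Prop 1.** *Let $0<\epsilon\le1$.*

**(i)** *Drop has risk at most*
$$C\left[\frac1N+\frac{T\epsilon^{2\beta}}N+(N\epsilon^d)^{-2}\right].$$
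*For $\beta=1$, the same bound holds for GPG with spatial-time bins.*

**(ii)** *Merge is unbiased. If $d>2\beta$, its risk is at most $C(N^{-1}+q_d)$.*

**(iii)** *Let $\beta>1$, $\alpha=\min\{\beta-1,1\}$ and $T\epsilon^{2\beta}\ge1$. Bootstrap has risk at most*
$$C\left[\frac{T\epsilon^{2\beta}}N+\epsilon^{2\alpha}+(N\epsilon^{d-1})^{-2\alpha}\right].$$

**Proof Sketch:** Each step adds variance proportional to the squared baseline error, which is of order $\epsilon^{2\beta}$. Drop discards up to $C\epsilon^{-d}$ trajectories per step. Bootstrap errs on an anchor only to the extent that the critic's *gradient* is wrong there. The critic's error nearly vanishes at the anchors, so those with a large gradient error lie near a hypersurface. A hypersurface meets only about $\epsilon^{-(d-1)}$ cubes.

**Prop 2.** *Let $d\ge4$.*

**(i)** *Every estimator has risk at least $c/N$. For every $\lambda\in[N^{-1/d},1]$, it also has risk at least*
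$$c\min\left\{\lambda^{2\beta-2},\ q_{d-1}\lambda^{-2\beta/(d-1)}\right\}.\tag{2}$$

**(ii)** *Every unbiased estimator has risk at least $c\,q_d$.*

**(iii)** *Every group rule has risk at least $c\min\{1,q_d\}$.*

**Proof Sketch:** For (i) and (ii), the initial states lie on parallel hyperplanes at spacing $\lambda$. The gradient is the slope of the reward across them, which a trajectory probes only over a distance of about $T^{-1/2}$. Although rewards are noiseless, a random smooth function along the hyperplanes hides this slope. For (iii), a group rule needs large weights to detect a linear reward, and these weights amplify a random smooth reward.

**Corollary 1 (necessary and sufficient group size).** *Let $d\ge4$, $T\to\infty$ and $N=N(T)$. Then*

$$\mathfrak R_{\rm grp}\to0\iff N\gg T^{\frac d{d+2\beta}},$$

$$\mathfrak R_{\rm all}\to0\iff N\gg\begin{cases}T^{\frac d{d+2}},&\beta=1,\\[2pt] T^{\frac{d-1}{d-1+2\beta}},&\beta>1.\end{cases}$$

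*Proof.* The condition $N\gg T^{k/(k+2\beta)}$ is equivalent to $q_k\to0$. At $\lambda=N^{-1/d}$, the second entry of (2) equals $q_d$. Necessity follows from Prop 2(iii) for group rules. For all estimators it follows from (2), with $\lambda=N^{-1/d}$ if $\beta=1$ and $\lambda=1$ if $\beta>1$.

For sufficiency, fix $K\ge1$. If $q_d\to0$, Prop 1(i) with $\epsilon=(K/N)^{1/d}$ gives limiting risk at most $CK^{-2}$. If $\beta>1$ and $q_{d-1}\to0$, Prop 1(iii) with $\epsilon=\max\{(K/N)^{1/(d-1)},T^{-1/(2\beta)}\}$ gives limiting risk at most $CK^{-2\alpha}$. Let $K\to\infty$. $\square$

**Corollary 2 (minimax rates).** *Let $d\ge4$ and $d>2\beta$. For all $N,T\ge1$,*
$$\mathfrak R_{\rm grp}\asymp\min\{1,\ N^{-1}+q_d\}.$$
*If also $\beta\le2$, then with $\kappa=\frac{(\beta-1)(d-1)}{(\beta-1)(d-1)+\beta}$,*
$$\mathfrak R_{\rm all}\asymp\begin{cases}N^{-1}+q_d,&T\le N^{1+2/d},\\ q_{d-1}^{\,\kappa},&N^{1+2/d}\le T\le N^{1+2\beta/(d-1)},\\ 1,&T\ge N^{1+2\beta/(d-1)}.\end{cases}$$

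*Proof.* Appendix A shows that $|\nabla\eta|\le C$, so the zero estimator has bounded risk. The first claim follows from Props 1(ii), 2(i) and 2(iii). The first range of $T$ follows from Prop 1(ii) and Prop 2(i) with $\lambda=N^{-1/d}$. The last follows from (2) with $\lambda=1$.

In the middle range, choose $\lambda$ to equate the two entries of (2). Then $\lambda\in[N^{-1/d},1]$, and the common value is $q_{d-1}^\kappa$. For $\beta=1$ the zero estimator attains it. For $\beta>1$, take $\epsilon=(N\lambda)^{-1/(d-1)}\le\lambda$. Then $T\epsilon^{2\beta}=N\lambda^{2\beta-2}\ge1$, and each term in Prop 1(iii) is at most $\lambda^{2\beta-2}$. $\square$

In the setting of Corollary 2, a critic therefore improves the worst-case error by at most a constant factor once $N\ge T^{d/(d+2)}$. By Prop 2(ii), its gain below that size requires bias. A learned value function used only as an unbiased baseline cannot provide it.

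## 4 Comparison of Binning Functions

The following comparisons are analytical.

**Time bins:** This is the default in [3]. For $N\ge2$, its risk is of order $T/N$ for every $\beta$. Lemma 3 below gives the upper bound. For the lower bound, use the environment of Appendix B with a uniform start and a terminal reward equal to $c_1$ times the second coordinate on the reachable set. The gradient is zero, and direct calculation gives $\mathbb E\hat G^2=c_1^2T(N-1)/(12N^2)$.

**Spatial-time bins:** For $\beta=1$, the width $\epsilon=(NT)^{-1/(2d+2)}$ in Prop 1(i) gives risk at most $C(N^{-1}+q_d^{d/(d+1)})$. For $d\ge4$, this single choice makes GPG uniformly consistent whenever any estimator is.

**A shared initial state:** Suppose the reward is terminal and all trajectories start from the same point, as in GRPO. Then $V_t(s_t)$ is a martingale with increments $O(1/T)$, so its variance is $O(1/T)$. Lemma 3 shows that time bins have error $O(1/N)$ for every $T$. The thresholds above therefore arise from independent resets.

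## 5 Conclusion

In deterministic control at high frequency, a critic does not reduce the necessary group size when values are only Lipschitz. It removes exactly one dimension when they are smoother, and it need only be applied to a bounded number of trajectories per bin.

These are worst-case results for a single gradient estimate, and they do not cover PPO's repeated clipped updates. We have not determined the thresholds for $d\le3$, or the full error curve for $\beta>2$ or $d\le2\beta$.

## Appendix A. Proof of Prop 1

All states lie in $\mathcal S=[-L,1+L]^d$. Define

$$D_t=r_t+V_{t+1}(s_{t+1})-V_{t+1}(s_t),\qquad\bar D_t=\mathbb E[D_t|s_t],\qquad\delta_t=D_t-\bar D_t.$$

All three are bounded by $C/T$. The Bellman equation gives $\delta_t=r_t+V_{t+1}(s_{t+1})-V_t(s_t)$. Hence

$$R_t=V_t(s_t)+\sum_{t'\ge t}\delta_{t'},\qquad\nabla\eta=\sum_t\mathbb E[\psi_t\delta_t],\qquad|\nabla\eta|\le C.\tag{3}$$

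Write $v_t=(V_t(s_t^i))_{i\le N}$.

**Lemma 3.** *Let $W_t$ be $N\times N$ matrices determined by the states at step $t$, with $\|W_t\|_F^2\le CN$. Let $\hat G_W$ be (1) with $\hat A_t^i=\sum_jW_t^{ij}R_t^j$. Then*
$$\mathcal E=\hat G_W+\frac1N\sum_{t,i}(1-W_t^{ii})\psi_t^i\delta_t^i-\nabla\eta$$
*has mean zero and satisfies*
$$\mathbb E|\mathcal E|^2\le\frac CN+\frac C{N^2}\sum_t\mathbb E|W_tv_t|^2.$$

*Proof.* Put $Z_t^j=\sum_{t'<t}\sum_iW_{t'}^{ij}\psi_{t'}^i$. By (3),

$$N\mathcal E=\sum_i\Big(\sum_t\psi_t^i\delta_t^i-\nabla\eta\Big)+\sum_{t,i}\psi_t^i(W_tv_t)_i+\sum_t\sum_{i\ne j}W_t^{ij}\psi_t^i\delta_t^j+\sum_{t,j}Z_t^j\delta_t^j.$$

Given the group's history up to the states at step $t$, the pairs $(\psi_t^i,\delta_t^i)$ are centred and independent across $i$. All four sums therefore have mean zero, and their second moments are bounded as follows.

- The first is a sum of $N$ independent bounded vectors, giving $CN$.
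- The second has orthogonal terms, giving $L^2\sum_t\mathbb E|W_tv_t|^2$.
- In the third, the term $(t,i,j)$ is orthogonal to every other term except $(t,j,i)$. This gives $CT^{-2}\sum_t\mathbb E\|W_t\|_F^2\le CN$.
- The fourth has orthogonal terms, and $\sum_j\mathbb E|Z_t^j|^2\le L^2\sum_{t'<t}\mathbb E\|W_{t'}\|_F^2\le CNT$. Multiplying by $C/T^2$ and summing over $t$ gives $CN$. $\square$

**(i):** For Drop, each row of $W_t$ has squared norm at most $m+1$. Each row also annihilates polynomials of degree less than $\beta$, so Taylor's theorem gives $|(W_tv_t)_i|\le C\epsilon^\beta$. Moreover, $\sum_i|1-W_t^{ii}|=|I_t|\le C\epsilon^{-d}$. Thus
$$|\hat G_W-\nabla\eta|\le|\mathcal E|+\frac C{N\epsilon^d},$$
and Lemma 3 gives the claim.

For spatial-time GPG, $W_t$ is the orthogonal projection that subtracts bin means. Hence $\|W_t\|_F^2\le N$ and $|(W_tv_t)_i|\le C\epsilon$, while $\sum_i(1-W_t^{ii})$ is the number of occupied bins. The same argument applies. $\square$

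**(ii):** For Merge, $W_t^{ii}=1$, so the estimator is unbiased. Rows again have squared norm at most $m+1$. At most $m2^{(j+1)d}$ trajectories reach level $j<J$, and a trajectory whose advantage is set at level $j$ has $|(W_tv_t)_i|\le C2^{-j\beta}$. If $d>2\beta$, then

$$|W_tv_t|^2\le C\Big(N2^{-2\beta J}+\sum_{j<J}2^{j(d-2\beta)}+1\Big)\le CN^{1-2\beta/d}.$$

Apply Lemma 3. $\square$

For (iii) we need a sampling inequality that does not require the points to fill a region. The underlying idea, that a smooth function's zeros are confined to hypersurfaces of controlled size unless the function is small, is classical [14].

**Lemma 4.** *Let $\beta>1$ and $\|U\|_\beta\le2L$. Take at most $N$ points $x_i\in\mathcal S$, with at most $C$ of them in any ball of radius $\epsilon\le1$. Then*
$$\frac1N\sum_i|\nabla U(x_i)|\le C\Big[\frac1{N\epsilon}\sum_i|U(x_i)|+\epsilon^\alpha+(N\epsilon^{d-1})^{-\alpha}\Big].$$

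*Proof.* The gradient of $U$ is bounded and $\alpha$-Hölder with a constant $B=B(d,L)$. Put
$$g_i=\|\nabla U(x_i)\|_\infty,\qquad\varrho_i=\left(\frac{g_i}{2B}\right)^{1/\alpha}\le C.$$
Call $i$ *steep* if $|U(x_i)|\le g_i\epsilon$ and $\varrho_i\ge14d\epsilon$. Every other index has $g_i\le|U(x_i)|/\epsilon+C\epsilon^\alpha$, which accounts for the first two terms.

For a steep $i$, choose $k$ with $|\partial_kU(x_i)|=g_i$. Assign $i$ to the nearest line in direction $e_k$ through a point of $\epsilon\mathbb Z^d$. At most $C\epsilon^{1-d}$ lines are used.

On the ball of radius $\varrho_i$ about $x_i$ we have $|\partial_kU|\ge g_i/2$ and $|\nabla U|\le2\sqrt d\,g_i$. The projection of $x_i$ onto its line is within $\sqrt d\,\epsilon$ of $x_i$, so $|U|\le3dg_i\epsilon$ there. The line therefore contains a zero $p_i$ of $U$ with $|p_i-x_i|\le7d\epsilon$. Along the line, $U$ is strictly monotone within distance $\varrho_i/2$ of $p_i$.

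Fix a line. Each zero is shared by at most $C$ indices, and we keep the one with the largest $\varrho_i$. Distinct zeros satisfy $|p_i-p_j|\ge\max\{\varrho_i,\varrho_j\}/2$, so the open segments of radius $\varrho_i/4$ about them are disjoint. These segments lie in a bounded set. Hence $\sum\varrho_i\le C$ over all indices assigned to the line.

Summing over lines gives $\sum_{\rm steep}g_i^{1/\alpha}\le C\epsilon^{1-d}$. Jensen's inequality yields the third term. $\square$

**(iii):** Let $W_t$ be the matrices of Drop, and put $U_t=\hat V_{t+1}-V_{t+1}$. An anchor's advantage is $\delta_t^i+\bar D_t^i+U_t(s_{t+1}^i)-U_t(s_t^i)$. Therefore

$$\hat G-\nabla\eta=\mathcal E+\frac1N\sum_t\sum_{i\in I_t}\psi_t^i\bar D_t^i+\frac1N\sum_t\sum_{i\in I_t}\psi_t^i\big[U_t(s_{t+1}^i)-U_t(s_t^i)\big].$$

Since $T\epsilon^{2\beta}\ge1$, Lemma 3 gives $\mathbb E|\mathcal E|^2\le CT\epsilon^{2\beta}/N$. The second term has orthogonal summands and second moment at most $C/(NT)$. The norm of the third is at most

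$$\frac CT\sum_t\Big(T^{-\alpha}+\frac1N\sum_{i\in I_t}|\nabla U_t(s_{t+1}^i)|\Big).\tag{4}$$

Each cube has at most $m$ anchors, and each anchor moves by at most $L/T\le L\epsilon$. Lemma 4 therefore applies to the points $s_{t+1}^i$, $i\in I_t$. The lemma is deterministic, so the dependence of $U_t$ on these points is harmless.

Because $V_{t+1}$ is feasible in the least-squares problem,

$$\mathbb E\sum_{i\in I_t}U_t(s_{t+1}^i)^2\le4\,\mathbb E\sum_{i=1}^N\big(R_{t+1}^i-V_{t+1}(s_{t+1}^i)\big)^2\le\frac{CN}T.$$

The last step uses (3) and the orthogonality of the $\delta_{t'}$. By Cauchy–Schwarz, the first term in Lemma 4 has $L^2$ norm at most $C/(\epsilon\sqrt T)\le C\epsilon^\alpha$. By Minkowski's inequality, (4) has $L^2$ norm at most $C[\epsilon^\alpha+(N\epsilon^{d-1})^{-\alpha}]$. $\square$

## Appendix B. Environments and Proof of Prop 2

**The environment:** Take actions $a=\pm1$ and the policy $\pi_\theta(a)\propto e^{\theta a}$ at $\theta=0$, so that $\psi_t=a_t$. Let $F(s,a)=ae_1$ and $r=0$. The displacement $z=T^{-1}\sum_ta_t$ is symmetric, with $\mathbb Ez^2=1/T$ and $\mathbb Ez^4\le3/T^2$. The gradient is

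$$\mathcal J(\Phi)=T\,\mathbb E[z\,\Phi(s_1+ze_1)].$$

Every $V_t$ is an average of translates of $\Phi$, so the system is admissible if $\|\Phi\|_\beta\le1$. We write $s_{(1)}$ for the first coordinate of a state.

**The bound $c/N$:** Take $\Phi(s)=c_1s_{(1)}^2$ on $[-1,2]^d$, extended smoothly, with $c_1$ small. Start at $e_1$ with probability $p$ and at $0$ otherwise. Then $\mathcal J=2c_1p$, and the data depend on $p$ only through $N$ Bernoulli variables. Estimating their mean has minimax squared error at least $c/N$.

In each remaining construction, only the terminal reward is unknown.

**A random smooth reward:** Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and has support in $(-\frac12,\frac12)$. Tile $\mathbb R^k$ by cubes $Q$ of side $\ell\le1$ with centres $x_Q$, and put $y_Q(x)=(x-x_Q)/(2\ell)$. For a bounded array $\xi=(\xi_{Q,\nu})$, indexed by cubes and multi-indices, define

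$$\varphi_\xi(x)=c_0\ell^\beta\sum_Q\ \prod_{l=1}^k\chi\big(y_Q(x)_l\big)\sum_{\nu\in\mathbb N_0^k}\xi_{Q,\nu}\,y_Q(x)^\nu.$$

The power series converge with all their derivatives on $[-\frac12,\frac12]^k$, and the supports have bounded overlap. If $|\xi_{Q,\nu}|\le1$, derivatives of order $j\le\lceil\beta\rceil$ are therefore bounded by $Cc_0\ell^{\beta-j}$. Hence $\|\varphi_\xi\|_\beta\le Cc_0$. We take $c_0$ to be a sufficiently small constant.

Draw the coefficients independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $d_H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. The square root of this density has a derivative of squared $L^2$ norm $\pi^2/4$, and $d_H^2$ is subadditive over products. For every finitely supported array $u$,

$$d_H^2\big(\mathrm{Law}(\xi+u),\mathrm{Law}(\xi)\big)\le\frac{\pi^2}4\|u\|_2^2.\tag{5}$$

**Lemma 5.** *Let $3\le k\le d$ and $\ell^k\le n/N$. Let $(\sigma_i,x_i,z_i)$, $i\le N$, be i.i.d. in $\mathbb Z_n\times\mathbb R^k\times\mathbb R$, with $\mathbb P(\sigma_i=\sigma,\,x_i\in A)\le\mathrm{vol}(A)/n$ for all $\sigma$ and Borel $A$. There are finitely supported arrays $u^\sigma$, depending on the sample, such that almost surely $\varphi_{u^{\sigma_i}}(x_i)=z_i$ for every $i$, and*
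$$\mathbb E\sum_\sigma\|u^\sigma\|_2^2\le CN\ell^{-2\beta}\,\mathbb Ez_1^2.$$

*Proof.* Fix $i$, let $Q$ be the cube containing $x_i$, and write $y_j=y_Q(x_j)$. Let $\mathcal N_i$ consist of the $j\ne i$ with $\sigma_j=\sigma_i$ and $y_j\in[-\frac12,\frac12]^k$. Set

$$\Lambda_i(y)=\prod_{j\in\mathcal N_i}\frac{(y-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2}.$$

The function $\Lambda_i(y_Q(x))\prod_l\chi(y_Q(x)_l)$ equals $1$ at $x_i$ and vanishes at every other sample point with the same label. The sum of the absolute coefficients of a polynomial is submultiplicative. For $\Lambda_i$ it is therefore at most $\prod_{j\in\mathcal N_i}3\sqrt k\,\ell/|x_i-x_j|$.

Let $u^\sigma_{Q,\cdot}$ be the coefficients of $(c_0\ell^\beta)^{-1}\sum z_i\Lambda_i$, summed over those $i$ with $x_i\in Q$ and $\sigma_i=\sigma$. These arrays interpolate the data. For any $i$ in this sum, the sum has at most $2^{|\mathcal N_i|}$ terms. Cauchy–Schwarz gives

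$$\sum_\sigma\|u^\sigma\|_2^2\le(c_0\ell^\beta)^{-2}\sum_iz_i^2\prod_{j\in\mathcal N_i}\frac{18k\ell^2}{|x_i-x_j|^2}.$$

Condition on the $i$th triple. The product consists of $N-1$ independent factors, where the $j$th is $1$ if $j\notin\mathcal N_i$. Since $k\ge3$, each factor has mean at most

$$1+\frac1n\int_{|w|\le2\sqrt k\ell}\frac{18k\ell^2}{|w|^2}\,dw\le1+\frac{C\ell^k}n\le1+\frac CN.$$

The product thus has conditional mean at most $e^C$. $\square$

**(i) and (ii):** Increasing $\lambda$ by a factor of at most two, we may assume that $\lambda=1/n$ for an integer $n$. Put $k=d-1$ and $\ell=(N\lambda)^{-1/(d-1)}\le\lambda$. The second entry of (2) is $T\ell^{2\beta}/N$. If $T\lambda^2<192$, this is at most $192/N$, and the bound $c/N$ suffices. Assume then that $T\lambda^2\ge192$.

Let the first coordinate of the initial state be uniform on $\{0,\lambda,\dots,(n-1)\lambda\}$. Let the remaining coordinates $x$ be independently uniform on $[0,1]^{d-1}$. With independent random arrays $\xi^\sigma$, $\sigma\in\mathbb Z_n$, define

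$$\Phi_{\gamma,\xi}(w,x)=\sum_{j\in\mathbb Z}\chi(w/\lambda-j)\Big[\gamma(w-j\lambda)+\varphi_{\xi^{j\bmod n}}(x)\Big].$$

Since $\ell\le\lambda$, its norm is at most $C\gamma\lambda^{1-\beta}+Cc_0$. It is admissible for $0\le\gamma\le c\lambda^{\beta-1}$.

After averaging over the initial state, the part involving $\xi$ is an even function of $z$, so it contributes nothing to $\mathcal J$. The other part equals $\gamma\zeta(z)$, where $|\zeta(z)|\le|z|$ and $\zeta(z)=z$ for $|z|\le\lambda/4$. The gradient $\mathcal J_\gamma$ is therefore independent of $\xi$, and

$$\gamma\ge\mathcal J_\gamma\ge\gamma\Big(1-2T\,\mathbb E\big[z^2\mathbf 1_{|z|>\lambda/4}\big]\Big)\ge\gamma\Big(1-\frac{96}{T\lambda^2}\Big)\ge\frac\gamma2.$$

Write the $i$th terminal state as $(j_i\lambda+\tilde z_i,x_i)$ with $-\lambda/2\le\tilde z_i<\lambda/2$. Then $|\tilde z_i|\le|z_i|$, and $\sigma_i=j_i\bmod n$ is uniform and independent of $x_i$. Apply Lemma 5 to $(\sigma_i,x_i,\tilde z_i)$. At every observed terminal state,

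$$\Phi_{\gamma,\xi}=\Phi_{0,\,\xi+\gamma u}.$$

Let $P_\gamma$ be the law of the data, averaged over $\xi$. The states and actions determine $u$, and their law depends on neither $\gamma$ nor $\xi$. Conditioning on them and using (5) gives

$$d_H^2(P_\gamma,P_0)\le\gamma^2\mathcal I,\qquad\mathcal I=\frac{CN}{T\ell^{2\beta}}.$$

For (i) we use Le Cam's two-point argument [12]. Take $\gamma=\min\{c\lambda^{\beta-1},\,1/(2\sqrt{\mathcal I})\}$. The total variation distance is at most $d_H\le\frac12$, so

$$\mathbb E_0\hat G^2+\mathbb E_\gamma(\hat G-\mathcal J_\gamma)^2\ge\frac{\mathcal J_\gamma^2}2\int\min\{dP_0,dP_\gamma\}\ge\frac{\gamma^2}{16}.$$

This proves (2).

For (ii), let $\hat G$ be unbiased with finite risk $\mathfrak r$. Cauchy–Schwarz gives

$$\frac{\gamma^2}4\le\Big(\int\hat G\,(dP_\gamma-dP_0)\Big)^2\le2d_H^2\,\big(\mathbb E_\gamma\hat G^2+\mathbb E_0\hat G^2\big)\le2\gamma^2\mathcal I\,(2\mathfrak r+\gamma^2).$$

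Letting $\gamma\to0$ gives $\mathfrak r\ge1/(16\mathcal I)$. With $n=\lfloor N^{1/d}\rfloor$, this is at least $c\,q_d$. $\square$

**(iii):** Start uniformly on $[0,1]^d$, and let $x_i=s_1^i+z_ie_1$ be the terminal states. Their density is at most one. Every return of trajectory $i$ equals $\Phi(x_i)$, so a group rule has the form

$$\hat G(\Phi)=\sum_i\omega_i\Phi(x_i),$$

with weights that do not depend on $\Phi$. Each $\omega_i$ is a sum of terms $a_t^jw$, where $a_t^j$ is independent of $w$ and the initial states jointly. Hence $\mathbb E[\omega_i\,|\,s_1^1,\dots,s_1^N]=0$.

Put $\mu=\mathbb E\sum_i\omega_iz_i$. Take an admissible reward equal to $c_1s_{(1)}$ on $[-1,2]^d$. Its gradient is $c_1$, while $\mathbb E\hat G=c_1\mu$. If $\mu<\frac12$, the risk is at least $c_1^2/4$ and we are done.

Suppose that $\mu\ge\frac12$. Take $\Phi=\varphi_\xi$ with $k=d$ and $\ell=N^{-1/d}$. Then $\hat G=\langle b,\xi\rangle$ for an absolutely summable array $b$ independent of $\xi$, so $\mathbb E\hat G^2=c\,\mathbb E\|b\|_2^2$. Lemma 5 with $n=1$ supplies an array $u$ with $\langle b,u\rangle=\sum_i\omega_iz_i$. By Cauchy–Schwarz,

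$$\mathbb E\hat G^2\ge\frac{c\,\mu^2}{\mathbb E\|u\|_2^2}\ge\frac{cT\ell^{2\beta}}N=c\,q_d.$$

It remains to check that the true gradient is small. For a smooth compactly supported function $\varphi$,

$$|\mathcal J(\varphi)|=T\,\big|\mathbb E\big[z\big(\varphi(s_1+ze_1)-\varphi(s_1)\big)\big]\big|\le\|\partial_1\varphi\|_{L^1}.$$

Only $O(N)$ cubes contribute to $\mathcal J(\varphi_\xi)$. Their contributions are independent, centred and bounded by $C\ell^{d+\beta-1}\le C/N$. Thus $\mathbb E\,\mathcal J(\varphi_\xi)^2\le C/N$, and the risk is at least

$$\tfrac12\mathbb E\hat G^2-\mathbb E\,\mathcal J(\varphi_\xi)^2\ge c\,q_d-\frac CN.$$

The risk is also at least $c/N$. A convex combination of these two bounds cancels the negative term and gives $c\,q_d$, with a smaller constant. $\square$
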